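# Online Algorithm and Lower Bounds for Max–Min Fair Allocation with Bounded Utility Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online max–min fair allocation problem, indivisible resources arrive in an adversarial order, each must be given to one of $m$ players on arrival, and the smallest total utility of a player is to be maximized. For utilities in $[0,1]$, the best competitive ratio is $m$, even when an additive constant is allowed. We study the case in which all utilities are positive and those of any one resource are within a known factor $c$ of each other. The over-estimation strategy of Ko et al. is then $c$-competitive. We give a deterministic algorithm that does better for every $c>1$, with an additive constant independent of $m$, and we prove lower bounds against randomized algorithms. Allowing an additive constant, the best ratio that holds for all $m$ is $(1+o(1))\,c/\ln c$ as $c\to\infty$, and $c-\Theta((c-1)^2)$ as $c\to1$.

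**Keywords** Max–min allocation · Online algorithms · Competitive analysis

## 1 Introduction

Resources must often be shared out before the whole supply is known. A base station hands out time slots as they come, and a food bank dispatches donations on the day they are received. The recipients may disagree about the worth of a resource, but often only by a limited factor. We ask how much this partial agreement helps an allocator who cannot see the future.

In this paper, we consider the online max–min fair allocation problem. There is a set $P$ of $m\ge2$ players, and indivisible resources $r=1,\dots,n$ arrive one by one. When $r$ arrives, its utilities $v_{p,r}\in[0,1]$, $p\in P$, are revealed, and $r$ must be assigned irrevocably. The algorithm does not know $n$. If each player $p$ ends with the set $S_p$, the *value* of the allocation is $\min_p\sum_{r\in S_p}v_{p,r}$. We write $T^*$ for the largest value attainable in hindsight.

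Let $w_r=\max_p v_{p,r}$ be the *over-estimated utility* of $r$. An input is *$c$-bounded* if $v_{p,r}\ge w_r/c>0$ for all $p$ and $r$. The parameter $c>1$ is known to the algorithm. The quotient of the utilities of two different resources is not restricted.

We call an algorithm *$\alpha$-competitive* if its expected value is at least $T^*/\alpha-\beta$ on every input, where $\beta$ does not depend on the sequence of resources. Let $\rho(m,c)$ be the infimum of the ratios $\alpha$ achieved by randomized algorithms on $c$-bounded inputs with $m$ players. Here $\beta$ may depend on $m$ and $c$. Our subject is
$$\rho(c)=\sup_m\rho(m,c).$$

### 1.1 Prior Studies

Ko, Chen, Cheng, Hon and Liao [10] introduced the parameter $c$ for the offline problem. They replaced every $v_{p,r}$ by $w_r$ and applied Woeginger's approximation scheme for machine covering [13], which gives the ratio $c/(1-\epsilon)$. For inputs with zero utilities they obtained $1+3\hat c+O(\delta\hat c^2)$, where $\hat c$ compares only the positive utilities of a resource. Bezáková and Dani [4] showed that value $T^*-1$ can be reached offline in polynomial time. Under our convention, any multiplicative loss is therefore the cost of not knowing the future.

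Online machine covering is the case $c=1$. Without an additive constant, its best ratio is $m$ for deterministic algorithms and $\tilde\Theta(\sqrt m)$ for randomized ones [1, 13].

For general utilities, Kawase and Sumita [9] and Hajiaghayi et al. [6] showed that the best ratio is $m$, even with an additive constant. Near-optimal allocations become possible if the order is random and $T^*$ is large [6]. The lower bound of $m$ needs only the utilities $0$ and $1$; see also the recent study of water-filling by Banerjee et al. [2]. Thus no online ratio can depend on $\hat c$ alone, and we confine ourselves to positive utilities.

Another line of work treats divisible resources when each player's total utility is normalized in advance. Barman et al. [3] and Huang et al. [7] obtained the ratio $\tilde\Theta(\sqrt m)$ in this model. For Nash welfare, Huang et al. [8] replaced the normalization by a bound on the ratio between the players' totals. We know of no earlier study of $\rho(c)$. The bound $\rho(c)\le c$ follows from over-estimation, as we explain in Sect. 2. Table 1 summarizes the results.

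**Table 1** Ratios for online max–min allocation in adversarial order

| Problem | Lower bound | Upper bound | Refs. |
|---|---|---|---|
| General | $m$ | $m$ | [6, 9] |
| Divisible, normalized | $\Omega(\sqrt m)$ | $\tilde O(\sqrt m)$ | [3, 7] |
| $c$-bounded | | $c$ | Strategy of [10] |
| $c$-bounded, $c\to\infty$ | $c/(1+\ln c)$ | $(1+o(1))\,c/\ln c$ | This paper |
| $c$-bounded, $c\to1$ | $c-\frac12(c-1)^2$ | $c-(\frac16-o(1))(c-1)^2$ | This paper |

### 1.2 Our Contribution

Over-estimation ignores who likes what. Our idea is to consult the preferences for a small share of the resources. For such a resource, we draw a threshold and serve the poorest player whose utility reaches it. Every other resource goes to the poorest player overall. Players who receive what they like stop competing for the other resources, so those left behind catch up faster and faster.

One differential inequality captures this effect for all $c$. To state its solution, for $k>1$ let $g(k)$ be the unique number $g>2-1/k$ such that
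$$\Big(g-2+\frac1k\Big)e^{kg/(k-1)}=\frac{(k-1)^2}{k}.\tag{1}$$

**Theorem 1** *Let $1<k\le c$ and $0<\delta\le 1/2$. There is a deterministic online algorithm that, for every $m$ and every $c$-bounded input, achieves value at least*
$$(1-2\delta)\,\frac{g(k)}{c+k\ln k}\,T^*-\frac9\delta\ln\frac{9c}{\delta^2}.$$

We complement the algorithm with two lower bounds. The first hides which players will be left behind. The second lets each player like resources only in rare bursts, although every completed batch of arrivals admits a perfect allocation in hindsight.

**Theorem 2** *For every $c>1$,*
$$\rho(c)\ge\max\Big\{\frac{c}{1+\ln c},\ \sqrt{2c-1}\Big\}.$$
*The first bound holds even if $T^*$ is announced in advance.*

**Corollary 1**

1. *$\rho(c)<c$ for every $c>1$.*
2. *$\dfrac{c}{1+\ln c}\le\rho(c)\le\dfrac{c}{\ln c-3\ln\ln c-2}$ for all sufficiently large $c$.*
3. *$c-\frac12(c-1)^2\le\rho(c)\le c-(\frac16-o(1))(c-1)^2$ as $c\to1$.*
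4. *$\rho(m,c)=\Theta(\min\{m,\,c/\ln c\})$ for $m,c\ge2$.*

We also determine how large $T^*$ must be for the logarithmic gain to appear without any additive constant.

**Theorem 3** *Let $B$ be an integer, and suppose that $F=\min\{c,B\}$ is sufficiently large. Given $F$, a deterministic online algorithm achieves value at least $(\ln F-O(\ln\ln F))\,T^*/c$ on every $c$-bounded input with $T^*\ge B$. For a suitable $m$, every randomized online algorithm has expected value at most $(\ln F+O(\ln\ln F))\,T^*/c$ on some $c$-bounded input with $T^*=B$.*

We do not determine $\rho(c)$ exactly for any fixed $c>1$. For example, $c=5$ covers the 5-point scale mentioned in [10], and our bounds give $3\le\rho(5)<4.2$.

Several ingredients have precedents. Reserving part of the supply for the poorest players appears in [3, 7]. Random thresholds on a logarithmic scale are standard in online search [5], and our derandomization uses pessimistic estimators [11]. The first lower bound adapts the instance with public and private resources in [6]. The second borrows the invariant of reservoir sampling [12].

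The rest of the paper proceeds as follows. Section 2 examines over-estimation as an online strategy. Section 3 describes our algorithm, and Sect. 4 analyzes it. Section 5 proves the lower bounds, and Sect. 6 poses two questions.

## 2 Over-estimation is an Online Strategy

Give each resource to a player whose over-estimated total is smallest. These totals never differ by more than $1$, so each ends at no less than $\frac1m\sum_r w_r-1\ge T^*-1$. The value is therefore at least $(T^*-1)/c$, which shows that $\rho(c)\le c$.

If the additive constant is forbidden and $T^*$ may be small, a deterministic algorithm loses essentially the whole factor $c$ on top of the factor $m$. The following extension of the argument for machine covering [1, 13] makes this precise.

**Proposition 1** *With $\beta=0$, the best deterministic ratio on $c$-bounded inputs is exactly $1+(m-1)c$.*

*Proof* Give each resource to a player of smallest actual utility, and let $q$ be a poorest player at the end, with utility $U$. Remove the last resource of every other player. Each remaining bundle is worth at most $U$ to its holder and at most $cU$ to anyone else. In an optimal allocation, some player has none of the removed resources. Hence $T^*\le U+(m-1)cU$.

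For the lower bound, let $\epsilon=1/(mc)$. Present a resource worth $\epsilon$ to everyone, and let $q$ be its recipient. Then present $m-1$ resources worth $c\epsilon$ to $q$ and $\epsilon$ to the others. If some player still has nothing, stop: the value is $0$, whereas $T^*>0$. Otherwise every player has utility $\epsilon$. Present $m-1$ resources worth $1$ to everyone. The value remains $\epsilon$, whereas $T^*\ge(1+(m-1)c)\epsilon$. $\square$

## 3 Some Resources are Assigned by Preference

The algorithm has parameters $1<k\le b\le c$ and $0<\delta\le1/2$. Theorem 1 uses $b=c$. A smaller $b$ is needed only for Theorem 3.

### 3.1 Levels and Moves

Every player $p$ has a *level* $h_p$, initially zero. Assigning a resource adds a *credit* to the level of its recipient. Ties are broken by a fixed order of the players.

**Definition 1** The following moves are available for a resource $r$.

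- The *plain move* gives $r$ to a player of lowest level, with credit $w_r$.
- For $\theta\in[1/k,1]$, the *$\theta$-move* gives $r$ to a player of lowest level among those with $v_{p,r}\ge\theta w_r$, with credit $b\theta w_r$.

The *height* of a move is the level of its recipient just before the move.

Every move is well defined, since some player has utility $w_r$. Every credit is at most $b$, and it is at most $c$ times the utility of the resource for its recipient. So if $H$ denotes the lowest level at the end, the value of the allocation is at least $H/c$.

### 3.2 Overview of the Algorithm

The algorithm imitates the following *random rule*. Make the plain move with probability
$$\pi=\frac{b}{b+k\ln k},$$
and make a $\theta$-move with density $\pi k/(b\theta)$ on $[1/k,1]$. The density integrates to $1-\pi$.

Because the density is inversely proportional to the credit, the expected credit from thresholds up to $\theta$ is linear in $\theta$. This protects all players at once, in proportion to their utilities (Lemma 1). We need not know which of them holds the resource in an optimal allocation.

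The analysis uses only two families of sums. We choose the moves deterministically so that none of these sums falls far below its expectation.

### 3.3 Counters

**Definition 2** For an integer $j\ge0$, let $A_j$ be the total credit of the moves made so far with height at most $j$. Let $Y_j$ be the total credit of the plain moves made so far with height at least $j$.

The counters $\bar A_j$ and $\bar Y_j$ start at zero. When a resource arrives, we add to them the expected increments of $A_j$ and $Y_j$ under the random rule, applied to the current levels.

### 3.4 The Assignment Step

Define the potential
$$\Phi=\sum_{j\ge0}\frac{e^{(\delta/b)\left((1-\delta)\bar A_j-A_j\right)}+e^{\delta\left((1-\delta)\bar Y_j-Y_j\right)}}{2(j+1)(j+2)}.$$
When $r$ arrives, the algorithm updates the counters $\bar A_j$ and $\bar Y_j$, and then makes a move that minimizes $\Phi$.

Only $m+1$ moves need to be compared. Raising $\theta$ to the nearest number of the form $v_{p,r}/w_r$ keeps the recipient and does not reduce the credit, so it does not increase $\Phi$.

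The numerator in $\Phi$ is the same for all $j$ above the highest level, and that level is at most $br$. The tail of the series therefore has a closed form. The step takes a number of real operations, including exponentials, that is polynomial in $m$, $b$ and $r$.

## 4 Analysis

The plan is to bound, for each level $a$, the number of players who need a plain move to pass $a$. We show that if there are many such players, then many resources are still to come. Integrating over $a$ gives a lower bound on $H$. We begin with the property for which the random rule was designed.

**Lemma 1** *If $h_p\le j$ when $r$ arrives, then $r$ adds at least $\pi\max\{w_r,\,kv_{p,r}\}$ to $\bar A_j$.*

*Proof* The plain move has height at most $h_p$ and contributes $\pi w_r$. If $kv_{p,r}>w_r$, then every $\theta$-move with $\theta\le v_{p,r}/w_r$ also has height at most $h_p$. These moves contribute
$$\int_{1/k}^{v_{p,r}/w_r}\frac{\pi k}{b\theta}\cdot b\theta w_r\,d\theta=\pi kv_{p,r}-\pi w_r.\qquad\square$$

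Let $L=\frac3\delta\ln(H+4)$, and note that $L>4$.

**Lemma 2** *At the end of the input, every integer $j\in[0,H+2]$ satisfies*
$$(1-\delta)\bar A_j\le A_j+bL\quad\text{and}\quad(1-\delta)\bar Y_j\le Y_j+L.$$

*Proof* For a random variable $X\in[0,1]$, convexity gives
$$\mathbb E\,e^{-\delta X}\le1-(1-e^{-\delta})\,\mathbb EX\le e^{-\delta(1-\delta)\mathbb EX}.$$
Apply this to the increments of $A_j/b$ and $Y_j$. It shows that one step of the random rule does not increase $\Phi$ in expectation. Hence a step of the algorithm does not increase $\Phi$.

Initially $\Phi=1$. So at the end, both exponentials with index $j$ are at most $2(j+1)(j+2)\le(H+4)^3$. Taking logarithms proves the lemma. $\square$

For a real number $a>0$, let $N(a)$ be the set of players whom some plain move took from a level below $a$ to a level at least $a$. Put
$$\nu(a)=\frac{|N(a)|}{m},\qquad y(a)=\int_a^\infty\nu(x)\,dx.$$
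A plain move has height at most $H$ and credit at most $1$, so $y(H+1)=0$.

A plain move with height $h$ and credit $w$ places its recipient in $N(a)$ for all $a\in(h,h+w]$. For a fixed player, these intervals are disjoint. Therefore
$$Y_j\le m\,y(j)\quad\text{for all integers } j\ge0.\tag{2}$$

Let $\tau=(1-\delta)\pi T^*$ and $D=3bL$. The next lemma is the main step.

**Lemma 3** *We have $\tau\le y(0)+L$. Moreover, for all $a\in(0,H+1]$,*
$$\tau\big(1+(k-1)\nu(a)\big)\le a+D+k\,y(a).\tag{3}$$

*Proof* Since $\bar Y_0=\pi\sum_r w_r\ge\pi mT^*$, the first claim follows from Lemma 2 and (2).

Fix $a$, and let $j=\lceil a\rceil$ and $i=\max\{j-2,0\}$. Call a resource *early* if the lowest level at its arrival is less than $i$, and *late* otherwise. Levels never decrease, so all early resources precede all late ones. By Definition 2,
$$\bar Y_i=\pi\sum_{r\text{ late}}w_r.$$

Take $p\in N(a)$. The plain move that carried $p$ to level $a$ or above had height at least $\max\{a-1,0\}\ge i$. Its resource was therefore late. It follows that $h_p<a\le j$ at the arrival of every early resource.

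Let $\{O_p:p\in P\}$ be an optimal allocation. Set $\lambda_p=k$ for $p\in N(a)$, and $\lambda_p=1$ for the other players. Consider any $p$ and any $r\in O_p$.

- If $r$ is early and $p\in N(a)$, then Lemma 1 applied to $p$ shows that $r$ adds at least $\pi\lambda_pv_{p,r}$ to $\bar A_j$.
- If $r$ is early and $p\notin N(a)$, then Lemma 1 applied to a player of lowest level shows that $r$ adds at least $\pi w_r\ge\pi\lambda_pv_{p,r}$ to $\bar A_j$.
- If $r$ is late, then $r$ adds $k\pi w_r\ge\pi\lambda_pv_{p,r}$ to $k\bar Y_i$.

The sets $O_p$ are disjoint, and each is worth at least $T^*$ to its player. Summing gives
$$\pi T^*m\big(1+(k-1)\nu(a)\big)\le\bar A_j+k\bar Y_i.\tag{4}$$

Each player collects credit at most $j+b$ from moves of height at most $j$. Thus $A_j\le m(a+1+b)$. Since $0\le a-i\le2$ and $\nu\le1$, inequality (2) gives $Y_i\le m(y(a)+2)$.

Multiply (4) by $(1-\delta)/m$ and apply Lemma 2. The left side of (3) is then at most
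$$a+k\,y(a)+1+b+2k+(b+k)L.$$
Finally, $1+b+2k+(b+k)L\le4b+2bL\le D$. $\square$

Since $\nu=-y'$, Lemma 3 is a linear differential inequality. We solve it next.

**Lemma 4** $\displaystyle H\ge(1-2\delta)\,\pi\,g(k)\,T^*-\frac{9b}{\delta}\ln\frac{9b}{\delta^2}$.

*Proof* We may assume that $T^*>0$. For $a\in[-D,0]$, define $\nu(a)=1$ and $y(a)=y(0)-a$. Inequality (3) remains true on this interval, because
$$k\tau\le k\,y(0)+D\le a+D+k\,y(a).$$
Also, $y(-D)=y(0)+D\ge\tau$.

Substitute $t=(a+D)/\tau$ and $s(t)=y(a)/\tau$, and let $G=(H+1+D)/\tau$. The function $s$ is continuous and piecewise linear on $[0,G]$, with $s(0)\ge1$ and $s(G)=0$. Outside finitely many points, (3) reads
$$1-(k-1)s'(t)\le t+k\,s(t).$$
With $\mu=k/(k-1)$, this is equivalent to
$$-(k-1)\big(s(t)e^{\mu t}\big)'\le(t-1)e^{\mu t}.$$
Integrate over $[0,G]$ and use $1+1/\mu=2-1/k$. We obtain
$$k-1\le\frac1\mu\Big[\Big(G-2+\frac1k\Big)e^{\mu G}+2-\frac1k\Big],$$
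that is, $(G-2+1/k)\,e^{\mu G}\ge(k-1)^2/k$. The left side is nonpositive for $G\le2-1/k$ and increasing afterwards. By (1), $G\ge g(k)$, so
$$H+1+D\ge g(k)\,\tau.$$

It remains to remove $H$ from $D=\frac{9b}{\delta}\ln(H+4)$. Apply $\ln x\le x/z+\ln z-1$ with $x=H+4$ and $z=9b/\delta^2$. Since $1+4\delta<9b/\delta$, we get
$$1+D\le\delta H+\frac{9b}{\delta}\ln\frac{9b}{\delta^2}.$$
The lemma follows because $(1-\delta)/(1+\delta)\ge1-2\delta$. $\square$

Setting $b=c$ and dividing by $c$ proves Theorem 1. Letting $\delta\to0$ gives
$$\rho(c)\le\frac{c+k\ln k}{g(k)}\le\frac{c+k\ln k}{2-1/k}\qquad\text{for }1<k\le c.\tag{5}$$
We now choose the parameters.

*Any $c>1$.* Take $k=\sqrt c$. Then $k\ln k<k(k-1)=c(1-1/k)$, so (5) gives $\rho(c)<c$. For $c=5$, the choice $k=1.7$ gives $\rho(5)<4.2$.

*Small $c$.* Let $c=1+\eta$ and $k=1+x$ with $0<x\le\eta$. The right side of (5) is $c-\eta x+\frac32x^2+O(\eta^3)$. At $x=\eta/3$, it equals $c-\eta^2/6+O(\eta^3)$.

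*Large $c$.* At $g=\ln k-\ln\ln k-1$, the left side of (1) is at most $(1+o(1))k/e$. Hence, for large $k$,
$$g(k)\ge\ln k-\ln\ln k-1.\tag{6}$$
Take $k=c/\ln^2c$. Then $k\ln k\le c/\ln c$ and $g(k)\ge\ln c-3\ln\ln c-1$. So (5) gives $\rho(c)\le c/(\ln c-3\ln\ln c-2)$.

Together with $\rho(m,c)\le m$ [6, 9], these choices prove all the upper bounds in Corollary 1.

*No additive constant.* Suppose that $c\ge F$ and $T^*\ge F$. Take
$$\delta=\frac1{\ln F},\qquad b=\frac F{\ln^2F},\qquad k=\frac F{\ln^4F}.$$
Then $\pi\ge1-1/\ln F$, and (6) gives $g(k)\ge\ln F-5\ln\ln F-1$. The additive term in Lemma 4 is $9F\ln(9F)/\ln F=O(T^*)$. Thus $H\ge(\ln F-5\ln\ln F-O(1))\,T^*$, which proves the first half of Theorem 3.

## 5 Lower Bounds

Both constructions use only the utilities $1$ and $1/c$. The inputs are drawn independently of the algorithm's random choices.

### 5.1 Some Players are Left Behind

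Fix integers $B\ge1$ and $1\le q<m$, and draw a uniformly random order $p_1,\dots,p_m$ of the players. The input starts with $qB$ *common* resources of utility $1$ for everyone. Batches $i=1,\dots,m-q$ follow. Batch $i$ consists of $B$ resources of utility $1$ for $p_i$ and $1/c$ for the others.

Let $Q$ be the set of the last $q$ players. Giving batch $i$ to $p_i$ and sharing the common resources within $Q$ achieves value $B$. There are only $mB$ resources, so $T^*=B$. Announcing $T^*$ therefore reveals nothing about the order.

**Lemma 5** *Let $\Lambda=1/q+\ln(m/q)$. On this random input, the expected value of any online algorithm is at most*
$$B\Big(\frac qm+\frac\Lambda c\Big).\tag{7}$$
*If $m=qBd$ for an integer $d\ge3$, it is also at most*
$$B\Big(\frac{\Lambda}{c(1-2/d)}+\frac{d^2}{4q}\Big).\tag{8}$$

*Proof* Condition on everything up to the end of batch $i$. Then $Q$ is a uniformly random $q$-subset of the remaining $m-i$ players. So a resource of batch $i$ goes to $Q$ with probability at most $q/(m-i)$. The total utility $U$ that $Q$ receives from the batches satisfies
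$$\mathbb EU\le\frac{qB}{c}\sum_{j=q}^{m-1}\frac1j\le\frac{qB\Lambda}{c}.$$
Each common resource goes to $Q$ with probability $q/m$. The value is at most the average utility in $Q$, which gives (7).

For (8), let $Z$ be the set of players who receive no common resource. It is independent of $Q$, and $|Z|\ge m(1-1/d)$. Given $Z$, the hypergeometric variable $|Q\cap Z|$ has mean at least $q(1-1/d)$ and variance at most $q/4$.

By Chebyshev's inequality, $|Q\cap Z|\ge q(1-2/d)$ except with probability at most $d^2/(4q)$. When this holds, the value is at most $U/(q(1-2/d))$. The value never exceeds $B$, and (8) follows. $\square$

Take $q=\lceil m/c\rceil$ in (7), and let $B\to\infty$ to make the additive constant negligible. Letting $m\to\infty$ gives $\rho(c)\ge c/(1+\ln c)$. For any $m,c\ge2$, the same choice gives
$$\frac1{\rho(m,c)}\le\frac1m+\frac{2+\ln c}{c},$$
which is the lower bound in part 4 of Corollary 1.

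For the second half of Theorem 3, suppose first that $c\le B$. Then (7), with $q=\lceil m/c\rceil$ and $m\ge c$, is at most $(\ln c+3)B/c$. If $B<c$, use (8) with $d=\lceil\ln B\rceil$ and $q\ge cd^2$. The bound becomes $(\ln B+\ln\ln B+O(1))B/c$. In either case, some input in the support meets the bound. This completes the proof of Theorem 3.

### 5.2 Preferences Come in Bursts

Fix positive integers $\ell$ and $B$, and let $m=\ell!$. Label the players with the vectors in
$$\{1\}\times\{1,2\}\times\dots\times\{1,\dots,\ell\}$$
by a uniformly random bijection. A player *likes* batch $i$ if the $i$-th coordinate of the label is $1$. Batch $i$ consists of $mB$ resources, with utility $1$ for the players who like it and $1/c$ for the others. The batches arrive in the order $1,\dots,\ell$.

Suppose that the input stops after batch $j$. For each $i\le j$, the number of players whose last liked batch is $i$ equals
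$$m\cdot\frac1i\prod_{s=i+1}^{j}\Big(1-\frac1s\Big)=\frac mj.$$
Sharing batch $i$ equally among these players shows that $T^*=jB$.

The first $i-1$ batches reveal only the first $i-1$ coordinates of the labels. Given these batches, a fixed player therefore likes batch $i$ with probability $1/i$.

Put $\kappa_{p,i}=1$ if $p$ likes batch $i$, and $\kappa_{p,i}=c$ otherwise. If each resource of batch $i$ is priced at $1/i$, then one unit of utility for $p$ costs $\kappa_{p,i}/i$. The next lemma bounds the cost of buying one unit by a deadline. Its proof, a backward induction of the kind used for the secretary problem, is in the appendix.

**Lemma 6** *Fix a player $p$ and an integer $j$ with $c\le j\le\ell$. Let $t\in\{1,\dots,j\}$ be a stopping time, that is, the event $t=i$ is determined by the first $i$ batches. Then*
$$\mathbb E\Big[\frac{\kappa_{p,t}}{t}\Big]\ge\frac{\sqrt{2c-1}}{j}-\frac{c}{j^2}.$$

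We use Lemma 6 to obtain the second bound in Theorem 2.

**Lemma 7** $\rho(c)\ge\sqrt{2c-1}$.

*Proof* Take any $\alpha>\rho(c)$, and an $\alpha$-competitive algorithm for $m=\ell!$ players with additive constant $\beta$. Choose $B$ so large that $\sigma=1/\alpha-\beta/B$ is positive.

For a fixed labeling, let $Bx_{p,i}$ be the expected number of resources of batch $i$ given to $p$. The number $x_{p,i}$ is determined by the first $i$ batches, and $\sum_p x_{p,i}=m$. The input may stop after any batch, and each player's expected utility is at least the expected value. Hence, for every labeling, every $p$ and every $j\le\ell$,
$$u_p(j):=\sum_{i\le j}\frac{x_{p,i}}{\kappa_{p,i}}\ge\frac j\alpha-\frac\beta B\ge\sigma j.$$

Fix $p$. For $z\in(0,\sigma\ell]$, let $t(z)$ be the first $i$ with $u_p(i)\ge z$. This is a stopping time, and $t(z)\le\lceil z/\sigma\rceil$. The set of $z$ with $t(z)=i$ has length at most $x_{p,i}/\kappa_{p,i}$. Therefore
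$$\sum_{i=1}^{\ell}\frac{x_{p,i}}{i}\ge\int_0^{\sigma\ell}\frac{\kappa_{p,t(z)}}{t(z)}\,dz.$$
Take expectations over the labeling, apply Lemma 6, and average over $p$. This gives
$$\sum_{i=1}^{\ell}\frac1i\ge\sigma\sum_{j=\lceil c\rceil}^{\ell}\Big(\frac{\sqrt{2c-1}}{j}-\frac c{j^2}\Big).$$
Letting $B\to\infty$ replaces $\sigma$ by $1/\alpha$. Dividing by $\ln\ell$ and letting $\ell\to\infty$ then yields $\alpha\ge\sqrt{2c-1}$. $\square$

This completes the proof of Theorem 2. Since $\sqrt{2c-1}\ge c-\frac12(c-1)^2$, it also completes the proof of Corollary 1.

## 6 Conclusion

We have measured how far over-estimation can be improved when resources with $c$-bounded utilities arrive online and an additive constant is allowed. An improvement is possible for every $c>1$. In the worst case over the number of players, the best gain is a factor of $(1+o(1))\ln c$ for large $c$, and $1+\Theta((c-1)^2)$ for $c$ near $1$. For large $c$, neither randomization nor advance knowledge of $T^*$ changes the leading term.

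Two questions remain. The first is whether $(c-\rho(c))/(c-1)^2$ converges as $c\to1$, and if so, to which number in $[1/6,1/2]$. The second is whether the $\ln\ln c$ term can be removed, so that $c/\rho(c)=\ln c+O(1)$.

## Appendix A: Proof of Lemma 6

Define $f_j=c/j$ and, for $i=j,\dots,1$,
$$f_{i-1}=\frac1i\min\Big\{\frac1i,\,f_i\Big\}+\Big(1-\frac1i\Big)f_i.\tag{A.1}$$
Then $f_0\le f_1\le\dots\le f_j=c/j$.

### A.1 Backward Induction

We claim that, given any first $i-1$ batches for which $t\ge i$, the conditional expectation of $\kappa_{p,t}/t$ is at least $f_{i-1}$.

For $i=j$, we have $t=j$. The conditional expectation is $\frac1j\cdot\frac1j+(1-\frac1j)\frac cj=f_{j-1}$.

Let $i<j$, and reveal batch $i$. Stopping now costs $\kappa_{p,i}/i$. Continuing costs at least $f_i$ in expectation, by induction. With probability $1/i$, player $p$ likes the batch, and the expected cost is at least $\min\{1/i,f_i\}$. Otherwise it is at least $\min\{c/i,f_i\}=f_i$. By (A.1), the claim follows. In particular, $\mathbb E[\kappa_{p,t}/t]\ge f_0$.

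### A.2 Solving the Recurrence

We have $f_1\le c/j\le1$ and $f_j>1/j$. So there is a largest index $s\ge1$ with $f_s\le1/s$, and $s<j$. For $1\le i\le s$, we have $f_i\le f_s\le1/i$, and (A.1) gives $f_{i-1}=f_i$. Hence $f_0=f_s$.

For $i>s$, equation (A.1) gives
$$\frac{f_{i-1}}{i-1}=\frac{f_i}{i}+\frac1{i^2(i-1)}\ge\frac{f_i}{i}+\frac1{2(i-1)i}-\frac1{2i(i+1)}.$$
Sum over $i=s+1,\dots,j$ and multiply by $s$. We obtain
$$f_s\ge\frac{cs}{j^2}+\frac1{2(s+1)}-\frac{s}{2j^2}=\frac{(2c-1)(s+1)}{2j^2}+\frac1{2(s+1)}-\frac{2c-1}{2j^2}.$$
By the inequality of arithmetic and geometric means, the first two terms on the right add up to at least $\sqrt{2c-1}/j$. The subtracted term is less than $c/j^2$. $\square$
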